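\documentclass[12pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title[Square waves and slow approximation by neural networks]
{Square waves and arbitrarily slow approximation by feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short elementary proof of a theorem of Almira, Lopez-de-Teruel, Romero-L\'opez
and Voigtlaender: in dimension $d \geq 2$, the error of best approximation by sums of $n$
ridge functions, and hence by neural networks with one hidden layer of $n$ units,
can tend to zero arbitrarily slowly.
The proof rests on the pigeonhole principle and one identity for square waves.
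It produces a single continuous target function that works in the uniform norm
and in all $L^q$ norms with $q \geq 1$.
We also recover the results of the same authors for networks with several hidden layers.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Introduction}

A feedforward neural network with $d$ inputs, activation function $\sigma \in C(\R)$
and one hidden layer of $n$ units computes a function in
\[
  \Sigma_n^{\sigma,d}
  = \bigg\{
      \sum_{i=1}^n c_i \, \sigma(w^i \cdot x - b_i)
      \colon w^i \in \R^d, \ c_i, b_i \in \R
    \bigg\} .
\]
Write $E(f,A)_X := \inf_{g \in A} \| f - g \|_X$ for the error of best approximation from a set $A$.
Unless $\sigma$ is a polynomial, $E(f, \Sigma_n^{\sigma,d})_{C(K)}$ tends to zero
for every compact $K \subset \R^d$ and every $f \in C(K)$; see \cite{LLPS}.
Rates of convergence are available when $f$ is smooth \cite{Mhaskar}
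or has a Fourier transform with finite first moment \cite{Barron}.

Almira, Lopez-de-Teruel, Romero-L\'opez and Voigtlaender \cite[Theorem~6]{ALRV} proved
that no rate holds for all target functions.
Let $d \geq 2$, let $K \subset \R^d$ be compact with nonempty interior,
and let $X$ be $C(K)$ or $L^q(K)$ with $1 \leq q < \infty$.
Their theorem provides, for each real sequence $\varepsilon_n \to 0$, a function $f \in X$ with
\[
  E(f, \Sigma_n^{\sigma,d})_X
  \geq E(f, X \cap R_n^d)_X
  \geq \varepsilon_n
  \qquad \text{for all } n \in \N ,
\]
where $R_n^d$ consists of the sums of $n$ ridge functions $g_i(a^i \cdot x)$,
with free profiles $g_i$ and free directions $a^i$.

The proof in \cite{ALRV}, which is the only one known to us, depends on two substantial results.
One is a criterion of Almira and Oikhberg \cite{AO} for abstract approximation schemes,
which in turn uses Baire's theorem and a lethargy theorem of Brudnyi.
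The other is the exact order $n^{-s/(d-1)}$ of approximation of Sobolev balls of smoothness $s$
by $R_n^d$, both upper and lower bound; see \cite{Maiorov99,GMMR,Maiorov10}.
Geuchen, Salanevich, Schavemaker and Voigtlaender \cite{GSSV} have since found a gap
in the proof of the lower bound in \cite{Maiorov10}, the version quoted in \cite{ALRV},
and have repaired it.
Their argument combines a count of sign patterns
with $L^1$-bounded quasi-projections onto polynomials on the ball.

The proof in Section~\ref{sec:Single} uses neither of these results,
nor the density theorem of \cite{LLPS}.
We place $2n$ fine square waves, with different directions, in $2n$ boxes.
Given a sum $g$ of $n$ ridge functions, half of the waves have directions
well separated from all those of $g$.
For each of these waves there is a mixed difference of order $n$ that annihilates $g$
and whose every step reverses the sign of the wave.
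Such a difference increases $L^1$ norms by at most the factor $2^n$,
and it multiplies the wave by \emph{exactly} $2^n$.
The two factors cancel, leaving a lower bound for the error that does not depend on $n$.
Repeating the construction on disjoint sets gives a \emph{continuous} target function
for which the lower bound holds in $L^1$, and thus in all the spaces $X$ at once.

Several ingredients have a history.
It is classical that mixed derivatives \cite{DS} and alternating sums over the vertices of a
parallelepiped \cite{BP} annihilate sums of ridge functions; see also \cite{Pinkus}.
The idea that few units must miss most directions of oscillation of a target function
underlies the $L^2$ lower bound of Eldan and Shamir \cite{ES}, who work with the Fourier transform.
The reduction of slow approximation to a lower bound that is uniform in $n$ is the principle
of \cite[Section~3]{AO}, and Goebbels \cite{Goebbels} builds counterexamples
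for particular activation functions from sequences of oscillating functions.
What we have not found elsewhere is the matching of the steps of the difference
to the half-period of the wave, which makes the uniform lower bound elementary.
The argument does not recover the sharp Sobolev rates, which the theorem turns out not to need.

For arbitrary $\sigma$, the theorem has no analogue when $d = 1$,
or when there are two hidden layers; see \cite{MP,GI}.
For rational and spline activation functions, however, \cite[Theorems~9 and~11]{ALRV}
give such analogues for all dimensions and depths.
In Section~\ref{sec:Several} we derive these too, by combining our gluing step
with Telgarsky's method of counting oscillations \cite{Telgarsky}.
All proofs below are self-contained.

\section{Slow approximation by neural networks with a single hidden layer}
\label{sec:Single}

We begin with some notation.
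A \emph{box} is a product of $d$ nonempty bounded open intervals,
$|Q|$ is the Lebesgue measure of $Q$, and $\# S$ is the cardinality of $S$.
Integrals of nonnegative functions may equal $+\infty$.
We set
\[
  R_n^d
  := \bigg\{
       \sum_{i=1}^n g_i(a^i \cdot x)
       \colon a^i \in \R^d, \ g_i : \R \to \R \text{ Borel measurable}
     \bigg\} .
\]
These sets increase with $n$, are closed under multiplication by scalars,
and satisfy $\Sigma_n^{\sigma,d} \subseteq R_n^d$.
In \cite{ALRV} the $a^i$ are unit vectors and $g_i \in L^2_{\mathrm{loc}}(\R)$.
Every sum of that kind agrees almost everywhere with an element of our $R_n^d$,
so the lower bounds below apply to it.

The heart of the proof is the following estimate, whose constant is independent of $n$.

\begin{lemma}\label{lem:Waves}
  Let $d \geq 2$.
  For every box $Q \subset \R^d$ and every $n \in \N$
  there is a measurable function $u : Q \to \{-1,1\}$ such that
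  \[
    \int_Q |u - g| \, dx \geq \frac{|Q|}{4}
    \qquad \text{for all } g \in R_n^d .
  \]
\end{lemma}

\begin{proof}
  Ignoring a null set, cut $Q$ into $2n$ boxes $P_1, \dots, P_{2n}$ of equal volume.
  Shrink each $P_j$ about its center to a box $P_j'$ of half the volume,
  and choose $\delta > 0$ such that $P_j' + h \subseteq P_j$ for all $j$
  whenever $\| h \|_\infty \leq \delta$.
  Put $m := n(4n+1)/\delta$ and
  \[
    u(x) := (-1)^{\lfloor m (x_1 + j x_2) \rfloor}
    \qquad \text{for } x \in P_j .
  \]

  Let $g(x) = \sum_{i=1}^n g_i(a^i \cdot x)$, and consider the slopes $s_i := a^i_2 / a^i_1$
  of those $a^i$ with $a^i_1 \neq 0$.
  Each slope is at distance less than $1/2$ from at most one integer.
  Hence at least $n$ of the indices $j \in \{1, \dots, 2n\}$ satisfy $|s_i - j| \geq 1/2$
  for all the slopes.
  Fix such a $j$, and define
  \[
    h^i := \frac{1}{m} \, (1 + j t_i, \, -t_i, \, 0, \dots, 0),
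    \qquad \text{where} \quad
    t_i := \begin{cases}
             1/(s_i - j) & \text{if } a^i_1 \neq 0, \\
             0           & \text{if } a^i_1 = 0 .
           \end{cases}
  \]
  By substitution, and since $|t_i| \leq 2$ and $j \leq 2n$, we have
  \begin{equation}\label{eq:Steps}
    a^i \cdot h^i = 0,
    \qquad
    m (h^i_1 + j h^i_2) = 1,
    \qquad
    \| h^i \|_\infty \leq \delta / n .
  \end{equation}

  For $S \subseteq \{1, \dots, n\}$ write $h^S := \sum_{i \in S} h^i$, and let $x \in P_j'$.
  The first relation in \eqref{eq:Steps} gives $\sum_S (-1)^{\# S} g(x + h^S) = 0$,
  because for $i \notin S$ the contributions of $g_i$ to the terms $S$ and $S \cup \{i\}$ cancel.
  The third gives $x + h^S \in P_j$, and then the second gives $u(x + h^S) = (-1)^{\# S} u(x)$.
  Therefore
  \[
    u(x) = 2^{-n} \sum_{S} (-1)^{\# S} \, (u - g)(x + h^S)
    \qquad \text{for all } x \in P_j' .
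  \]
  Taking absolute values and integrating over $P_j'$, we obtain
  \[
    \frac{|Q|}{4n}
    = |P_j'|
    \leq 2^{-n} \sum_S \int_{P_j' + h^S} |u - g| \, dx
    \leq \int_{P_j} |u - g| \, dx .
  \]
  Summing over $n$ such indices $j$ proves the lemma.
\end{proof}

The second step is to glue functions of this kind together.
Since they can be given disjoint supports, they do not interact.
Only the exponent $p = 1$ is needed in this section; we allow $p < 1$
for use in Section~\ref{sec:Several}.

\begin{lemma}\label{lem:Gluing}
  Let $d \geq 1$ and $0 < p \leq 1$.
  Let $A_1 \subseteq A_2 \subseteq \cdots$ be sets of measurable functions $\R^d \to \R$,
  each closed under multiplication by scalars.
  Suppose that for every box $Q$ and every $n \in \N$
  there is a measurable $u : Q \to \{-1,1\}$ with
  \begin{equation}\label{eq:Gap}
    \int_Q |u - g|^p \, dx \geq \frac{|Q|}{4}
    \qquad \text{for all } g \in A_n .
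  \end{equation}
  Then for every box $Q_0$ and every real sequence $\varepsilon_n \to 0$ there is
  $f \in C(\R^d)$, vanishing outside $Q_0$, such that
  $E(f, A_n)_{L^p(Q_0)} \geq \varepsilon_n$ for all $n \in \N$.
\end{lemma}

\begin{proof}
  Choose pairwise disjoint boxes $Q_1, Q_2, \ldots \subset Q_0$,
  and put $\eta_k := 2^{-k} (|Q_k|/5)^{1/p}$.
  As $f$ can be multiplied by a large constant afterwards,
  we may assume that $\varepsilon_n \leq \eta_1$ for all $n$.
  Since $\varepsilon_n \to 0$, there are then integers $0 = N_0 < N_1 < \cdots$ such that
  $\varepsilon_n \leq \eta_k$ whenever $n > N_{k-1}$.

  Let $u_k$ satisfy \eqref{eq:Gap} for the box $Q_k$ and the set $A_{N_k}$.
  Approximate $u_k$ in $L^1(Q_k)$, and hence in $L^p(Q_k)$, by continuous functions
  with compact support in $Q_k$, and truncate these at $\pm 1$.
  This gives a continuous $v_k : \R^d \to [-1,1]$, vanishing outside $Q_k$, with
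  $\int_{Q_k} |u_k - v_k|^p \, dx \leq |Q_k|/20$.
  From $|s + t|^p \leq |s|^p + |t|^p$ we get
  \[
    \int_{Q_k} |v_k - g|^p \, dx
    \geq \frac{|Q_k|}{4} - \frac{|Q_k|}{20}
    = \frac{|Q_k|}{5}
    \qquad \text{for all } g \in A_{N_k} .
  \]
  The series $f := \sum_{k=1}^\infty 2^{-k} v_k$ converges uniformly, so $f$ is continuous,
  and $f = 2^{-k} v_k$ on $Q_k$.
  Given $n \in \N$ and $g \in A_n$, choose $k$ with $N_{k-1} < n \leq N_k$.
  Then $2^k g \in A_{N_k}$, and so
  \[
    \| f - g \|_{L^p(Q_0)}
    \geq 2^{-k} \, \| v_k - 2^k g \|_{L^p(Q_k)}
    \geq \eta_k
    \geq \varepsilon_n .
    \qedhere
  \]
\end{proof}

We now obtain \cite[Theorem~6]{ALRV}, with the addition that the target function
is always continuous and does not depend on the norm.

\begin{theorem}\label{thm:Single}
  Let $d \geq 2$, let $K \subset \R^d$ be compact with nonempty interior,
  and let $\{\varepsilon_n\}_{n \in \N}$ be a real sequence tending to zero.
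  There is $f \in C(K)$ such that, for every $\sigma \in C(\R)$
  and each of the spaces $X = C(K)$ and $X = L^q(K)$, $1 \leq q < \infty$,
  \[
    E(f, \Sigma_n^{\sigma,d})_X
    \geq E(f, X \cap R_n^d)_X
    \geq \varepsilon_n
    \qquad \text{for all } n \in \N .
  \]
\end{theorem}

\begin{proof}
  Choose a box $Q_0 \subset K$ with $|Q_0| \leq 1$.
  Lemmas~\ref{lem:Waves} and~\ref{lem:Gluing} give a continuous $f$ with
  $E(f, R_n^d)_{L^1(Q_0)} \geq \varepsilon_n$ for all $n$.
  The second inequality follows because $\| \cdot \|_X \geq \| \cdot \|_{L^1(Q_0)}$
  by H\"older's inequality.
  The first holds because $\Sigma_n^{\sigma,d} \subseteq X \cap R_n^d$.
\end{proof}

\begin{remark}\label{rem:Multivariate}
  The lower bound remains true for sums of $n$ Borel functions on $\R^d$,
  the $i$-th of which is merely constant along the lines parallel to some unit vector $z^i$.
  This includes the multivariate ridge functions $g_i(M_i x)$, with
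  $M_i \in \R^{\ell \times d}$ and $\ell < d$, studied in \cite{GSSV}.
  In the proof of Lemma~\ref{lem:Waves}, use $2dn$ boxes and the waves
  $(-1)^{\lfloor m \, \omega^j \cdot x \rfloor}$ with $\omega^j := (1, j, \dots, j^{d-1})$.
  Any $d$ of the $\omega^j$ are linearly independent.
  By compactness of the sphere there is thus $\gamma > 0$ such that each unit vector $z$
  satisfies $|\omega^j \cdot z| < \gamma$ for at most $d-1$ indices $j$.
  So at least half of the indices $j$ satisfy $|\omega^j \cdot z^i| \geq \gamma$ for all $i$.
  For these, the argument goes through with $m := n/(\gamma\delta)$
  and $h^i := z^i / (m \, \omega^j \cdot z^i)$.
\end{remark}

\section{Slow approximation by neural networks with several hidden layers}
\label{sec:Several}

Maiorov and Pinkus \cite[Theorem~4]{MP} constructed an activation function for which networks
of one fixed size with two hidden layers are dense in $C(K)$.
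Some restriction on $\sigma$ is therefore necessary in this section.
We treat the rational functions and the splines of \cite{ALRV} together.

Say that $\phi \in C(\R)$ has \emph{complexity at most $D$}, where $D \in \N$,
if there are at most $D$ points, the \emph{knots}, such that on each complementary open interval,
or \emph{piece}, $\phi$ is a quotient $\alpha/\beta$ of polynomials of degree at most $D$,
with $\beta$ free of zeros on that piece.
We call $\phi$ \emph{piecewise rational} if this holds for some $D$.
Rational functions without real poles and continuous splines with finitely many pieces,
such as the ReLU, are of this type.

Let $\tau_{0,n}^{\sigma,d}$ be the set of affine functions on $\R^d$, and for $r \in \N$ put
\[
  \tau_{r,n}^{\sigma,d}
  := \tau_{r-1,n}^{\sigma,d}
     \cup \bigg\{
            c_0 + \sum_{i=1}^n c_i \, \sigma \circ \phi_i
            \colon \phi_i \in \tau_{r-1,n}^{\sigma,d}, \ c_0, \dots, c_n \in \R
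          \bigg\} .
\]
This set contains all functions computed by networks with at most $r$ hidden layers
of $n$ units each, and it contains the set denoted by the same symbol in \cite{ALRV}.
It increases with $r$ and $n$ and is closed under multiplication by scalars.
Moreover, if $g \in \tau_{r,n}^{\sigma,d}$ and $a, b \in \R^d$,
then $t \mapsto g(b + ta)$ belongs to $\tau_{r,n}^{\sigma,1}$.

All we need to know about these networks is that they change sign boundedly often on a line.
For splines, this fact and its use in the proof of Theorem~\ref{thm:Several}
follow Telgarsky \cite[Section~3]{Telgarsky}.

\begin{lemma}\label{lem:Signs}
  Let $\sigma$ be piecewise rational and let $r, n \in \N$.
  There is $N \in \N$ such that every $\phi \in \tau_{r,n}^{\sigma,1}$ admits a set of
  at most $N$ points, on each of whose complementary intervals
  either $\phi \geq 0$ or $\phi \leq 0$.
\end{lemma}

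\begin{proof}
  Let $\phi$ and $\psi$ have complexity at most $D$.
  Their linear combinations have complexity at most $2D$.
  To treat $\psi \circ \phi$, note that on each of its at most $D + 1$ pieces,
  $\phi$ is either constant or takes each value at most $D$ times.
  Add to the knots of $\phi$ those points of its nonconstant pieces that $\phi$ maps
  to knots of $\psi$.
  This gives at most $D + (D+1) D^2 \leq 3D^3$ points.
  On each complementary interval, $\phi = \alpha/\beta$ is constant or, by continuity,
  takes its values in a single piece of $\psi$.
  In the latter case, multiplying numerator and denominator by $\beta^D$
  writes $\psi \circ \phi$ as a quotient of polynomials of degree at most $D^2$,
  with no zero of the denominator in the interval.
  Thus $\psi \circ \phi$ has complexity at most $3D^3$.

  By induction on $r$, all $\phi \in \tau_{r,n}^{\sigma,1}$ have complexity at most some
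  $D' = D'(\sigma, r, n)$.
  The knots of $\phi$, together with its zeros in the nonconstant pieces,
  form the required set, with $N := D' + (D'+1) D'$.
\end{proof}

The next theorem contains \cite[Theorem~9, Remark~10 and Theorem~11]{ALRV}.

\begin{theorem}\label{thm:Several}
  Let $d \geq 1$ and let $\sigma$ be piecewise rational.
  Let $r_k, n_k \in \N$ and $\varepsilon_k \in \R$ for $k \in \N$, with $\varepsilon_k \to 0$.
  \begin{itemize}
    \item[$(a)$] If $K \subset \R^d$ is measurable with nonempty interior and $0 < q < \infty$,
                 there is a compactly supported $f \in C(\R^d)$ with
                 \[
                   E\big(f, \tau_{r_k,n_k}^{\sigma,d}\big)_{L^q(K)} \geq \varepsilon_k
                   \qquad \text{for all } k \in \N .
                 \]

    \item[$(b)$] If $K \subset \R^d$ is compact and contains a segment of positive length,
                 there is $f \in C(K)$ with
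                 \[
                   E\big(f, \tau_{r_k,n_k}^{\sigma,d}\big)_{C(K)} \geq \varepsilon_k
                   \qquad \text{for all } k \in \N .
                 \]
  \end{itemize}
\end{theorem}

\begin{proof}
  \emph{(a)} Replacing $r_k$ and $n_k$ by their running maxima, we may assume that the sets
  $A_k := \tau_{r_k,n_k}^{\sigma,d}$ increase with $k$.
  We check \eqref{eq:Gap} with $p := \min\{q, 1\}$.
  Fix $k$ and a box $Q$ with first factor $I$,
  and take $N$ from Lemma~\ref{lem:Signs} for $r_k$ and $n_k$.
  Cut $I$ into $2N$ open intervals of equal length.
  Let $u(x) := 1$ if $x_1$ lies in the left half of one of them, and $u(x) := -1$ otherwise.

  Let $g \in A_k$ and fix $x_2, \dots, x_d$.
  At least $N$ of the $2N$ intervals miss the points that Lemma~\ref{lem:Signs}
  provides for $x_1 \mapsto g(x)$.
  On each of these intervals $g \geq 0$ or $g \leq 0$,
  so that $|u - g| \geq 1$ on one of its halves.
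  Hence $\int_I |u - g|^p \, dx_1 \geq |I|/4$, and integration over the remaining variables,
  if any, gives \eqref{eq:Gap}.
  Now apply Lemma~\ref{lem:Gluing} to a box $Q_0 \subset K$ with $|Q_0| \leq 1$,
  and use $\| \cdot \|_{L^q(K)} \geq \| \cdot \|_{L^p(Q_0)}$.

  \medskip

  \emph{(b)} As in \cite{ALRV}, we restrict to a segment
  $\{ b + ta \colon 0 \leq t \leq 1 \} \subseteq K$, where $a \neq 0$.
  Let $f_0 \in C(\R)$ be the function given by part~(a) in dimension one for $L^1([0,1])$,
  and put $f(x) := f_0\big( a \cdot (x - b) / (a \cdot a) \big)$.
  Then $f(b + ta) = f_0(t)$, so every $g \in \tau_{r_k,n_k}^{\sigma,d}$ satisfies
  \[
    \| f - g \|_{C(K)}
    \geq \int_0^1 | f_0(t) - g(b + ta) | \, dt
    \geq \varepsilon_k .
    \qedhere
  \]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALRV}
{\sc J.~M.~Almira, P.~E.~Lopez-de-Teruel, D.~J.~Romero-L\'opez, and F.~Voigtlaender,}
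Negative results for approximation using single layer and multilayer feedforward neural networks,
{\it J.~Math.~Anal.~Appl.},
{\bf 494} (2021) 124584; arXiv:1810.10032.

\bibitem{AO}
{\sc J.~M.~Almira and T.~Oikhberg,}
Approximation schemes satisfying Shapiro's Theorem,
{\it J.~Approx.~Theory},
{\bf 164} (2012) 534--571.

\bibitem{Barron}
{\sc A.~R.~Barron,}
Universal approximation bounds for superpositions of a sigmoidal function,
{\it IEEE Trans.~Inform.~Theory},
{\bf 39} (1993) 930--945.

\bibitem{BP}
{\sc D.~Braess and A.~Pinkus,}
Interpolation by ridge functions,
{\it J.~Approx.~Theory},
{\bf 73} (1993) 218--236.

\bibitem{DS}
{\sc P.~Diaconis and M.~Shahshahani,}
On nonlinear functions of linear combinations,
{\it SIAM J.~Sci.~Statist.~Comput.},
{\bf 5} (1984) 175--191.

\bibitem{ES}
{\sc R.~Eldan and O.~Shamir,}
The power of depth for feedforward neural networks,
{\it JMLR: Workshop and Conference Proceedings},
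{\bf 49} (2016); arXiv:1512.03965.

\bibitem{GSSV}
{\sc P.~Geuchen, P.~Salanevich, O.~Schavemaker, and F.~Voigtlaender,}
On best approximation by multivariate ridge functions with applications
to generalized translation networks,
arXiv:2412.08453.

\bibitem{Goebbels}
{\sc S.~Goebbels,}
On sharpness of error bounds for multivariate neural network approximation,
arXiv:2004.02203.

\bibitem{GMMR}
{\sc Y.~Gordon, V.~Maiorov, M.~Meyer, and S.~Reisner,}
On the best approximation by ridge functions in the uniform norm,
{\it Constr.~Approx.},
{\bf 18} (2002) 61--85.

\bibitem{GI}
{\sc N.~J.~Guliyev and V.~E.~Ismailov,}
On the approximation by single hidden layer feedforward neural networks with fixed weights,
{\it Neural Netw.},
{\bf 98} (2018) 296--304.

\bibitem{LLPS}
{\sc M.~Leshno, V.~Y.~Lin, A.~Pinkus, and S.~Schocken,}
Multilayer feedforward networks with a nonpolynomial activation function
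can approximate any function,
{\it Neural Netw.},
{\bf 6} (1993) 861--867.

\bibitem{Maiorov99}
{\sc V.~E.~Maiorov,}
On best approximation by ridge functions,
{\it J.~Approx.~Theory},
{\bf 99} (1999) 68--94.

\bibitem{Maiorov10}
{\sc V.~E.~Maiorov,}
Best approximation by ridge functions in $L_p$-spaces,
{\it Ukra\"{\i}n.~Mat.~Zh.},
{\bf 62} (2010) 396--408.

\bibitem{MP}
{\sc V.~Maiorov and A.~Pinkus,}
Lower bounds for approximation by MLP neural networks,
{\it Neurocomputing},
{\bf 25} (1999) 81--91.

\bibitem{Mhaskar}
{\sc H.~N.~Mhaskar,}
Neural networks for optimal approximation of smooth and analytic functions,
{\it Neural Comput.},
{\bf 8} (1996) 164--177.

\bibitem{Pinkus}
{\sc A.~Pinkus,}
{\it Ridge Functions,}
Cambridge Tracts in Mathematics 205, Cambridge University Press, 2015.

\bibitem{Telgarsky}
{\sc M.~Telgarsky,}
Benefits of depth in neural networks,
{\it JMLR: Workshop and Conference Proceedings},
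{\bf 49} (2016); arXiv:1602.04485.

\end{thebibliography}
\end{document}
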